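# On the Limits of Optimism with Function Predictions: The Price of Determinism under Subgradient Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Follow the Pruned Leader (`OptFPRL`) uses a convex prediction of each cost and one subgradient of the true cost, and its dynamic regret scales with the prediction error. For non-smooth costs, that error is guaranteed to be small only if the learner can pick a subgradient that matches the prediction. We ask whether the guarantee survives when the subgradient comes from an ordinary first-order oracle, and show that it fails for every deterministic learner. Suppose the costs are $L$-Lipschitz, each differs from its prediction by an $\epsilon$-Lipschitz function, and the comparators have path length $P$. On the unit ball in high dimension, the deterministic minimax dynamic regret is $\Theta(\min\{\epsilon T,\,L\sqrt{(1+P)T}\})$. It is therefore optimal either to follow the predictions blindly or to ignore them. An arbitrarily small random perturbation of the actions changes the minimax rate to $\Theta(\epsilon\sqrt{(1+P)T})$, and the two rates can be as far apart as $\sqrt T$ and a constant. Over long horizons, a deterministic learner needs $\Theta(L^2/\epsilon^2)$ queries per slot to match one random query.

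## 1. Introduction

In Online Convex Optimization (OCO) (Zinkevich, 2003), a learner commits at each slot $t$ to an action $x_t$ in a convex set $\mathcal X$, and then pays $f_t(x_t)$ for a convex cost $f_t$. Its dynamic regret against comparators $u_1,\dots,u_T\in\mathcal X$, and the path length of these comparators, are

$$
\mathcal R_T\doteq\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P_T\doteq\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.
$$

An *optimistic* learner also receives a convex prediction $\tilde f_t$ before it acts. This paper determines how much such predictions are worth when the true costs are seen through a subgradient oracle.

### 1.1 Background and Motivation

Mhaisen & Iosifidis (2025) showed that their deterministic algorithm `OptFPRL`, tuned to $P_T$, guarantees

$$
\mathcal R_T=\mathcal O\big(\sqrt{(1+P_T)E_T}\big),\qquad E_T\doteq\sum_{t=1}^T\|g_t-\tilde g_t\|^2, \tag{1}
$$

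where $g_t\in\partial f_t(x_t)$ and $\tilde g_t\in\partial\tilde f_t(x_t)$. The bound is dimension-free and needs no smoothness. The prediction enters the update as a whole function, while the true cost enters only through the vector $g_t$. This suggests that one oracle call per slot is enough to benefit from an accurate prediction.

The difficulty is that $\tilde g_t$ is dictated by the optimality condition of the update, and that minimizers tend to lie on kinks. For example, if $f_t=\tilde f_t=|\cdot|$ and $x_t=0$, the update may require $\tilde g_t=0$ while the oracle returns $g_t=1$. A perfect prediction is then charged a unit error.

To measure accuracy independently of the algorithm, we use the Lipschitz constant of the error:

$$
\bar\epsilon_t\doteq\operatorname{Lip}(f_t-\tilde f_t),\qquad \bar E_T\doteq\sum_{t=1}^T\bar\epsilon_t^{\,2}.
$$

For differentiable functions, $\bar\epsilon_t=\sup_x\|\nabla f_t(x)-\nabla\tilde f_t(x)\|$. In general, the directional derivatives satisfy

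$$
|f_t'(x;v)-\tilde f_t'(x;v)|\le\bar\epsilon_t\|v\|. \tag{2}
$$

These are the support functions of the two subdifferentials, so $\partial f_t(x_t)$ contains a vector within $\bar\epsilon_t$ of $\tilde g_t$. A learner that sees all of $f_t$, as the protocol of Mhaisen & Iosifidis allows, can select that vector and obtain (1) with $\bar E_T$ in place of $E_T$. If $\tilde f_t$ is differentiable, any subgradient will do.

We ask whether this guarantee extends to non-smooth costs seen through an oracle. We allow any algorithm, with unlimited computation and full knowledge of each prediction.

### 1.2 Methodology and Contributions

For $\bar\epsilon_t\le\epsilon$ and $P_T\le P$ on the unit ball, we obtain the following dimension-free minimax rates, up to absolute constants.

| Learner | Queries per slot | Minimax dynamic regret |
|---|---|---|
| Deterministic | $1$ | $\min\{\epsilon T,\ L\sqrt{(1+P)T}\}$ |
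| Deterministic, for $T\ge(2+P)L^2/\epsilon^2$ | $q$ | $(\epsilon+L/\sqrt q)\sqrt{(1+P)T}$ |
| Randomized | $1$ | $\epsilon\sqrt{(1+P)T}$ |

The main contribution is the deterministic lower bound. Classical lower bounds hide the locations of the kinks from the learner. We cannot do so, because moving a kink is a large error: $|x|-|x-c|$ has Lipschitz constant $2$ for every $c\ne0$. Instead, we *delete* a few of the predicted kinks, and choose them after the learner has acted.

A knockout tournament shows the idea. Start with $d=2^T$ coordinates. At each slot, pair the remaining coordinates and predict $\tilde f_t(x)=c\sum_{\{i,j\}}|x_i-x_j|$. Answer the query with a linear piece of $\tilde f_t$. In each pair, the coordinate with slope $-c$ advances. At the end, define $f_t$ by replacing the absolute value in the champion's pair with the linear piece that the learner saw. All answers remain valid, and $\bar\epsilon_t=2\sqrt2\,c$. The learner's costs are non-negative, while the champion's basis vector has cost $-c$ in every slot.

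This construction needs $L=c\sqrt d$, so it lasts only $\mathcal O(\log(L/\epsilon))$ slots. The reason is that the champion's share of the coordinates halves with every step back in time. We offset this halving by letting each winner carry the *sum of two* coordinates of the next stage, paired along an expander. The comparator then evolves like a critical branching process: its mean is constant, and its second moment grows only linearly. The game can now last $\Theta(L^2/\epsilon^2)$ stages, which gives the tight bound.

The matching upper bounds use the pruned update of `OptFPRL` and change only the way the true cost is probed.

## 2. Related Work

**Optimism and dynamic regret.** Optimistic methods were developed by Chiang et al. (2012), Rakhlin & Sridharan (2013), and Mohri & Yang (2016). Jadbabaie et al. (2015) and Zhao et al. (2024) treat moving comparators. The $\Omega(\sqrt{(1+P)T})$ lower bound of Zhang et al. (2018), applied with zero predictions, gives $\Omega(\epsilon\sqrt{(1+P)T})$ in our setting. To our knowledge, no stronger bound was known. Later work on pruning (Mhaisen & Iosifidis, 2026) proves lower bounds for partially lazy updates, which restrict the algorithm and not the feedback.

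**Non-smooth predictions and limited feedback.** Campolongo & Orabona (2020) and Scroccaro et al. (2023) handle non-smooth terms through implicit steps on the revealed cost, and measure errors in function values. Scroccaro et al. also observe that constant regret from predicted gradients, without smoothness, would contradict the classical oracle lower bounds. That argument does not apply here, since our learner can minimize the prediction exactly. Wang et al. (2026) prove a $\sqrt T$ barrier for one-point bandit feedback, using noise in the function values. For smooth costs with two-point feedback, they use the prediction as a control variate, as we do. Our oracle is exact and first-order.

**Determinism and randomization.** Randomization does not improve the dimension-free oracle complexity of Lipschitz convex minimization on the ball (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2017). It does help for non-smooth non-convex problems (Jordan et al., 2023; Kornowski, 2026). Our separation arises with convex costs and convex predictions.

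**Borrowed techniques.** Our adversary is a resisting oracle (Nemirovski & Yudin, 1983), and the tournament resembles the halving lower bounds of Littlestone (1988). We also use the orthogonal strategy from vector balancing games (Spencer, 1977) and the expanders of Marcus et al. (2018). The upper bounds draw on gradient sampling and smoothing (Burke et al., 2002; Duchi et al., 2012), Maurey's empirical method (Pisier, 1981), and the idea of lexicographic differentiation (Nesterov, 2005).

## 3. Minimax Dynamic Regret under Subgradient Feedback

All results share the following setting.

**Settings 1.** Let $\mathcal X\subset\mathbb R^d$ be the Euclidean ball of radius $R$ about the origin. Fix $T\ge1$, $0<\epsilon\le L$, and $0\le P\le2R(T-1)$, all known to the learner. An *instance* consists of:

- convex $L$-Lipschitz functions $f_t,\tilde f_t:\mathbb R^d\to\mathbb R$ with $\bar\epsilon_t\le\epsilon$;
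- for each $t$, an oracle $x\mapsto(f_t(x),g_t(x))$ with $g_t(x)\in\partial f_t(x)$;
- comparators in $\mathcal X$ with $P_T\le P$.

At slot $t$, a *$q$-query learner* receives $\tilde f_t$, plays $x_t\in\mathcal X$, and receives the oracle's answer at $x_t$. It may then make $q-1$ further adaptive queries to $f_t$ before the slot ends.

Let $\mathcal V_q(d)$ be the infimum, over deterministic $q$-query learners, of the worst-case value of $\mathcal R_T$, and let $\mathcal V_q\doteq\sup_d\mathcal V_q(d)$. Define $\mathcal V_{\rm rand}(d)$ in the same way for randomized one-query learners and expected regret. Finally, set

$$
P'\doteq2R+P,\qquad M\doteq\sqrt{RP'T}.
$$

Without predictions, the minimax regret is $\Theta(LM)$.

### 3.1 Deterministic Learners

**Theorem 3.1.** *Under Settings 1, let $q,\nu\ge1$ be integers. Assume $d\ge\nu(64\nu^2)^\nu$ if $q=1$, and $d\ge\nu(32q\nu T)^\nu$ if $q\ge2$. For every deterministic $q$-query learner, there is an instance on which*

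$$
\mathcal R_T\ \ge\ \frac1{48\sqrt q}\,\min\big\{\epsilon RT,\ LM,\ \epsilon\sqrt\nu\,M\big\}.
$$

*Moreover, every answer that the learner receives on this instance is also a valid answer for $\tilde f_t$.*

Taking $\nu=\lceil L^2/\epsilon^2\rceil$ removes the third term. For one query, the resulting bound is tight for all parameter values.

**Theorem 3.2.** *Under Settings 1,*

$$
\tfrac1{48}\min\{\epsilon RT,\ LM\}\ \le\ \mathcal V_1\ \le\ 7\min\{\epsilon RT,\ LM\}.
$$

**Remarks.** The first term is attained by playing a minimizer of $\tilde f_t$, which ignores the feedback. The second is attained by ignoring the predictions. In the worst case, combining the two sources of information gains only a constant factor.

For example, take $P=0$ and $\epsilon=L/\sqrt T$. Then $\bar E_T\le L^2$, which is the order of the error caused by a single wrong prediction. Yet every deterministic one-query learner can be forced to have regret at least $LR\sqrt T/48$. This does not contradict (1). It shows that $E_T$ in (1) cannot be replaced by $\bar E_T$ under oracle feedback, whatever deterministic rule is used.

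### 3.2 Randomized Learners

**Theorem 3.3.** *Under Settings 1, for every $\eta>0$ there is a randomized one-query learner, which does not use $\epsilon$, such that*

$$
\mathbb E[\mathcal R_T]\le7\sqrt{RP'\bar E_T}+\eta .
$$

*In every dimension, $\tfrac14\epsilon M\le\mathcal V_{\rm rand}(d)\le7\epsilon M$.*

**Remarks.** In the example above, the expected regret is at most $10LR$ for small $\eta$. The randomness moves each action by an arbitrarily small distance, and only decides which side of each kink is observed. The gain does not come from obliviousness. With $21$ in place of $7$, the bound also holds against adaptive costs and comparators chosen in hindsight (Remark B.1).

### 3.3 Several Queries per Slot

**Theorem 3.4.** *Under Settings 1, $\mathcal V_q\le7(\epsilon+L/\sqrt q)M$. If $T\ge(L/\epsilon)^2P'/R$, then also*

$$
\mathcal V_q\ge\tfrac1{52}\,(\epsilon+L/\sqrt q)\,M.
$$

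**Remarks.** Over such horizons, $\Theta(L^2/\epsilon^2)$ deterministic queries per slot are necessary and sufficient for regret $\mathcal O(\epsilon M)$. This is also the number of queries needed to minimize $f_t$ to accuracy $\epsilon R$ with no prediction at all.

### 3.4 Fixed Dimension

The hard instances are high-dimensional. The next result shows that an unbounded separation does require the dimension to grow.

**Theorem 3.5.** *Under Settings 1, there is an absolute constant $c>0$ such that, for $d\ge64$,*

$$
c\min\Big\{\epsilon RT,\ LM,\ \epsilon M\sqrt{\tfrac{\log d}{\log\log d}}\Big\}\ \le\ \mathcal V_1(d)\ \le\ 14\min\big\{\epsilon RT,\ LM,\ \epsilon M\sqrt d\big\}.
$$

*The upper bound holds for all $d\ge1$.*

**Remarks.** Unlike our dimension-free bounds, these two do not match. We do not determine the dependence on $d$.

### 3.5 Smooth Costs and Finite Precision

**Theorem 3.6.** *Suppose that all actions and queries of the learner lie in a fixed finite set $\mathcal Q\subset\mathbb R^d$. Then Theorem 3.1 holds with infinitely differentiable costs and predictions.*

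**Remarks.** The set $\mathcal Q$ may consist of all floating-point vectors of any fixed precision. For such learners, the lower bound does not depend on how the oracle breaks ties, although the smoothness constants of the instance depend on $\mathcal Q$. For differentiable predictions, the learner of Theorem 3.3 runs on any sufficiently fine grid (Lemma A.2), so the separation persists.

## 4. Tools for the Lower Bound

We first define a small game in which the predictions may be very inaccurate. We then combine many copies of it in a way that increases the regret and reduces the error.

For a finite set $V$, we equip $\mathbb R^V$ with the normalized Euclidean norm and the mean

$$
\|z\|_V^2\doteq\frac1{|V|}\sum_{i\in V}z_i^2,\qquad\mu(z)\doteq\frac1{|V|}\sum_{i\in V}z_i.
$$

We write $\mathbf 1_H$ for the indicator vector of a set $H$.

**The local game.** The game has $k$ steps and is played on $\mathbb R^{[2m]}$. At step $s$:

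1. The adversary announces a finite ordered list of linear forms $\ell$. Each satisfies $|\ell(z)|\le\|z\|_{[2m]}$, and their maximum $\phi_s$ must be non-negative everywhere.
2. The opponent selects between $1$ and $q$ of the forms. Their maximum is denoted by $\psi_s$.

After step $k$, the adversary chooses a set $H\subset[2m]$ with $|H|=m$.

**Lemma 4.1** (Local Game). *If $m=qk$, or if $q=1$ and $m=2$, the adversary can ensure that*

$$
\sum_{s=1}^k\psi_s(\mathbf 1_H)\le-\sqrt{\frac k{8q}}.
$$

*Proof.* Let $m=qk$. Split $[2m]$ into groups $G_1,\dots,G_k$ of size $2q$. At step $s$, announce

$$
\ell_i(z)=\frac1{\sqrt{2m}}\Big(z_i-\frac1{2q}\sum_{i'\in G_s}z_{i'}\Big),\qquad i\in G_s.
$$

The expression in parentheses has a coefficient vector of Euclidean length at most $1$, which gives the norm bound. The forms sum to zero, so $\phi_s\ge0$. Let $H$ contain $q$ unselected indices from each group. Every selected form equals $-1/(2\sqrt{2m})$ at $\mathbf 1_H$, and summing over $s$ gives the claim.

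Now let $q=1$ and $m=2$. Put $\Delta(z)=(z_1-z_2,\ z_3-z_4)/\sqrt8$, so that $\|\Delta(z)\|\le\|z\|_{[4]}$. Start from $S_0=0\in\mathbb R^2$. At step $s$, pick a unit vector $b_s\perp S_{s-1}$ and announce the forms $\pm\langle b_s,\Delta(z)\rangle$. If the sign $\xi_s$ is selected, set $S_s=S_{s-1}+\xi_sb_s$. By orthogonality, $\|S_k\|=\sqrt k$.

Taking one index from $\{1,2\}$ and one from $\{3,4\}$ makes $\sqrt8\,\Delta(\mathbf 1_H)$ any desired vector in $\{\pm1\}^2$. Hence we can choose $H$ so that

$$
\sum_s\psi_s(\mathbf 1_H)=\langle S_k,\Delta(\mathbf 1_H)\rangle=-\|S_k\|_1/\sqrt8\le-\sqrt{k/8}.\qquad\square
$$

Next we describe the map that links two stages. Fix $n\ge1$ and put $\lambda=1/(2n)$. By Lemma C.1, every finite set $V$ carries a multiset $\mathcal E$ of $16n^2|V|$ ordered pairs, called edges, with two properties. For a uniformly random edge $e=(i,i')$, both $i$ and $i'$ are uniform on $V$. Moreover,

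$$
\big|\mathbb E_e[z_iz_{i'}]-\mu(z)^2\big|\le\lambda\|z\|_V^2\qquad\text{for all }z\in\mathbb R^V. \tag{3}
$$

We view a vector $y$ indexed by $V'=\mathcal E\times[2m]$ as a family of blocks $y_e\in\mathbb R^{[2m]}$, so that $\|y\|_{V'}^2=\mathbb E_e\|y_e\|_{[2m]}^2$.

**Lemma 4.2** (Mean-Preserving Embedding). *For each $e\in\mathcal E$, let $H_e\subset[2m]$ have size $m$. Define $B:\mathbb R^V\to\mathbb R^{V'}$ by*

$$
(Bz)_e=(z_i+z_{i'})\,\mathbf 1_{H_e},\qquad e=(i,i').
$$

*Then $B$ maps non-negative integer vectors to non-negative integer vectors, $\mu(Bz)=\mu(z)$, and*

$$
(1-\lambda)\|z\|_V^2\ \le\ \|Bz\|_{V'}^2\ \le\ (1+\lambda)\|z\|_V^2+\mu(z)^2.
$$

*Proof.* The first claim is immediate. Each $H_e$ fills half of its block, so $\mu(Bz)=\frac12\mathbb E_e[z_i+z_{i'}]=\mu(z)$. Similarly,

$$
\|Bz\|_{V'}^2=\tfrac12\mathbb E_e(z_i+z_{i'})^2=\|z\|_V^2+\mathbb E_e[z_iz_{i'}],
$$

and (3) gives both inequalities. $\square$

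The following lemma is the core of the paper. Over $n$ stages, the regret grows by a factor of order $\sqrt n$, as it would under independent repetition. The prediction error, however, shrinks by the same factor.

**Lemma 4.3** (Error Dilution). *Let $m,k,q$ be as in Lemma 4.1, and let $n\ge1$, $\beta>0$, and $d\ge n(32mn^2)^n$. For every deterministic $q$-query learner, there are convex $\beta$-Lipschitz functions $\{f_t,\tilde f_t\}_{t=1}^{nk}$, oracles, and a point $u\in\mathcal X$ such that:*

1. *every answer received is also valid for $\tilde f_t$, and $f_t(x_t)\ge0$;*
2. *$\bar\epsilon_t\le\beta\sqrt{8/n}$ for all $t$;*
3. *$\sum_{t=1}^{nk}f_t(u)\le-\frac14\beta R\sqrt{nk/q}$.*

*Proof.* Let $V_{n+1}=[n]$. For $j=n,\dots,1$, let $\mathcal E_j$ be an edge multiset on $V_{j+1}$ as above, and set $V_j=\mathcal E_j\times[2m]$. Then $|V_1|=n(32mn^2)^n\le d$. We identify $(\mathbb R^{V_1},\|\cdot\|_{V_1})$ isometrically with a subspace of $\mathbb R^d$.

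**The predictions.** We simulate the learner over $n$ stages of $k$ slots each. Stage $j$ will produce a map $B_j:\mathbb R^{V_{j+1}}\to\mathbb R^{V_j}$ of the form in Lemma 4.2. Thus the map

$$
C_j\doteq B_1\cdots B_{j-1}:\mathbb R^{V_j}\to\mathbb R^d
$$

is known at the start of stage $j$, with $C_1$ the inclusion. It satisfies

$$
\|C_jz\|^2\ge(1-\lambda)^n\|z\|_{V_j}^2\ge\tfrac12\|z\|_{V_j}^2.
$$

Let $\Lambda_j:\mathbb R^d\to\mathbb R^{V_j}$ project orthogonally onto the range of $C_j$ and then invert $C_j$. Then $\Lambda_jC_j$ is the identity, and $\|\Lambda_jx\|_{V_j}\le\sqrt2\|x\|$.

During stage $j$, we run one copy of the local game for each $e\in\mathcal E_j$, using the strategy of Lemma 4.1. At step $s$ of the stage, which is slot $t=(j-1)k+s$, we announce

$$
\tilde f_t(x)=\frac\beta{\sqrt2}\ \mathbb E_{e\in\mathcal E_j}\Big[\phi_{e,s}\big((\Lambda_jx)_e\big)\Big]. \tag{4}
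$$

This function is convex and non-negative. It is $\beta$-Lipschitz because, for every $h\in\mathbb R^d$,

$$
\mathbb E_e\|(\Lambda_jh)_e\|_{[2m]}\le\|\Lambda_jh\|_{V_j}\le\sqrt2\|h\|.
$$

When the learner queries $x$, each copy $e$ selects the first form that attains its maximum at $(\Lambda_jx)_e$. We return $\tilde f_t(x)$, together with the gradient of the linear function obtained by substituting these forms in (4). Each copy thus selects between $1$ and $q$ forms per slot, which defines $\psi_{e,s}$. At the end of the stage, the copies produce sets $H_e$, and these define $B_j$.

**The comparator.** After the simulation, put $z^{n+1}=\mathbf 1_{\{1\}}\in\mathbb R^{[n]}$, and $z^j=B_jz^{j+1}$ for $j=n,\dots,1$. By Lemma 4.2, each $z^j$ is a non-negative integer vector with mean $1/n$. Since $\|z^{n+1}\|^2_{V_{n+1}}=1/n$, iterating the upper bound of that lemma gives

$$
\|z^1\|^2\le(1+\lambda)^n\Big(\frac1n+n\cdot\frac1{n^2}\Big)\le\frac4n.
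$$

Hence $u\doteq\frac{R\sqrt n}2z^1$ lies in $\mathcal X$. For $e=(i,i')\in\mathcal E_j$, put $\omega_e=z_i^{j+1}+z_{i'}^{j+1}$. Since $z^1=C_jz^j$,

$$
(\Lambda_ju)_e=\frac{R\sqrt n}2\,\omega_e\mathbf 1_{H_e},\qquad\mathbb E_e[\omega_e]=\frac2n. \tag{5}
$$

Call $e$ *active* if $\omega_e>0$. The $\omega_e$ are non-negative integers, so at most a fraction $2/n$ of the edges in $\mathcal E_j$ are active.

**The costs.** Define $f_t$ by (4), with $\phi_{e,s}$ replaced by $\psi_{e,s}$ on the active edges. As before, $f_t$ is convex and $\beta$-Lipschitz. Its oracle uses the same rule: it differentiates the first maximizing form in each maximum.

At a point queried in the simulation, the first maximizer of $\phi_{e,s}$ was selected. It is therefore also the first maximizer of $\psi_{e,s}$. Hence this oracle returns exactly the simulated answers. The learner is deterministic, so by induction its run on the completed instance is the simulated run. In particular, $f_t(x_t)=\tilde f_t(x_t)\ge0$. This proves part 1.

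For part 2, note that each $\psi_{e,s}-\phi_{e,s}$ is $2$-Lipschitz. By Cauchy–Schwarz, a displacement $h$ changes $f_t-\tilde f_t$ by at most

$$
\frac\beta{\sqrt2}\,\mathbb E_e\Big[2\cdot\mathbb 1\{e\text{ active}\}\,\|(\Lambda_jh)_e\|_{[2m]}\Big]\le\sqrt2\,\beta\sqrt{\frac2n}\,\|\Lambda_jh\|_{V_j}\le\beta\sqrt{\frac8n}\,\|h\|.
$$

For part 3, inactive edges contribute $\phi_{e,s}(0)=0$ to $f_t(u)$. By (5), positive homogeneity, and Lemma 4.1, the total cost of $u$ during stage $j$ is

$$
\frac\beta{\sqrt2}\cdot\frac{R\sqrt n}2\ \mathbb E_e\Big[\omega_e\sum_{s=1}^k\psi_{e,s}(\mathbf 1_{H_e})\Big]\ \le\ -\frac\beta{\sqrt2}\cdot\frac{R\sqrt n}2\cdot\frac2n\sqrt{\frac k{8q}}\ =\ -\frac{\beta R}4\sqrt{\frac k{nq}}.
$$

Summing over the $n$ stages completes the proof. $\square$

### 4.1 Lower Bound Derivation

*Proof of Theorem 3.1.* Let $N=1+\lfloor P/(2R)\rfloor\le T$ and $\tau=\lfloor T/N\rfloor$. Since $N\ge P'/(4R)$,

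$$
N\tau\ge\frac T2,\qquad RN\sqrt\tau\ge R\sqrt{\frac{NT}2}\ge\frac M{\sqrt8}. \tag{6}
$$

Choose

$$
n=\min\{\tau,\nu\},\qquad k=\lfloor\tau/n\rfloor,\qquad\beta=\min\{L,\ \epsilon\sqrt{n/8}\},
$$

so that $\tau/2\le nk\le\tau$. Take $m=2$ if $q=1$, and $m=qk$ otherwise. Since $n\le\nu$ and $nk\le T$, the dimension condition of Lemma 4.3 holds.

Apply that lemma to $N$ consecutive periods of $nk$ slots. This is legitimate because, once the earlier periods are fixed, the learner's behavior in the next one is deterministic. In the remaining slots, set $f_t=\tilde f_t=0$ and keep the last comparator.

By the choice of $\beta$, all functions are $L$-Lipschitz and $\bar\epsilon_t\le\epsilon$. The comparator moves at most $N-1$ times, so $P_T\le2R(N-1)\le P$. Parts 1 and 3 of the lemma give

$$
\mathcal R_T\ge\frac{N\beta R}4\sqrt{\frac{nk}q}\ge\frac{\beta RN\sqrt\tau}{4\sqrt{2q}}.
$$

Now $\beta$ equals one of $L$, $\epsilon\sqrt{\nu/8}$, and $\epsilon\sqrt{\tau/8}$. By (6), the last expression is then at least

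$$
\frac{LM}{16\sqrt q},\qquad\frac{\epsilon\sqrt\nu M}{46\sqrt q},\qquad\text{or}\qquad\frac{\epsilon RT}{32\sqrt q},
$$

respectively. $\square$

**Outline of the other proofs.** For the upper bounds, the pruned update proposes a point $w_t$ and a target subgradient $\tilde g_t$. The learner then probes near $w_t$ to obtain a linearization of $f_t$ close to $\tilde g_t$. The target is nearly an average of nearby gradients of $\tilde f_t$. A randomized learner samples one term of that average, and a $q$-query learner approximates it by $q$ terms. In low dimension, a deterministic learner steps off the shallow kinks and stays on the sharp ones, which an $\epsilon$-Lipschitz error cannot remove. The Appendix gives the full proofs.

## 5. Conclusion

The dimension-free guarantee of `OptFPRL` extends to non-smooth costs under oracle feedback if the learner randomizes slightly. If the learner is deterministic and makes one query per slot, no update rule improves in order on following or ignoring the predictions. Two questions remain open. The first is the dependence on $d$ in Theorem 3.5. The second is the exact rate for large $q$ when $T<(L/\epsilon)^2P'/R$.

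# Appendix

## A. The Pruned Update with Probing

We count only queries to the true costs, and make no claim about running time. Fix a tolerance $0<\gamma<\min\{1,R/2\}$, and let $\mathcal Y$ be the ball of radius $R-2\gamma$. The constants in $\mathcal O(\gamma)$ may depend on the parameters of Settings 1, but not on the instance.

### A.1 Update Rule

Start from $p_{1:0}=0$ and $\sigma_{1:0}=0$. At slot $t$, compute

$$
w_t\in\arg\min_{x\in\mathcal Y}\ \langle p_{1:t-1},x\rangle+\frac{\sigma_{1:t-1}}2\|x\|^2+\tilde f_t(x),
$$

together with a subgradient $\tilde g_t\in\partial\tilde f_t(w_t)$ that certifies optimality:

$$
\langle p_{1:t-1}+\sigma_{1:t-1}w_t+\tilde g_t,\ u-w_t\rangle\ge0\qquad\text{for all }u\in\mathcal Y. \tag{7}
$$

A probe, specified below, then chooses the action and returns a vector $\hat g_t$. Set

$$
\delta_t=\hat g_t-\tilde g_t,\qquad\hat E_t=\sum_{s\le t}\|\delta_s\|^2,\qquad p_{1:t}=\delta_t-\sigma_{1:t-1}w_t,\qquad\sigma_{1:t}=\sqrt{\frac{\hat E_t}{8RP'}}.
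$$

This is the pruned state of Mhaisen & Iosifidis (2025), and the next lemma is essentially their Theorem 3.2. We include a proof of the form that we need.

**Lemma A.1.** *For any vectors $\hat g_t$, and any $u_t\in\mathcal Y$ with path length at most $P$,*

$$
\sum_{t=1}^T\langle\hat g_t,w_t-u_t\rangle\le7\sqrt{RP'\hat E_T}.
$$

*The same holds with $\mathcal X$ in place of $\mathcal Y$.*

*Proof.* Let $h_t(x)=\langle p_{1:t},x\rangle+\frac{\sigma_{1:t}}2\|x\|^2$ and $\Phi_t=h_t-\min_{\mathcal Y}h_t$. By (7), for $u\in\mathcal Y$,

$$
\langle\tilde g_t,w_t-u\rangle\le\langle\nabla h_{t-1}(w_t),u-w_t\rangle\le\Phi_{t-1}(u)-\frac{\sigma_{1:t-1}}2\|u-w_t\|^2.
$$

Write $\sigma_t=\sigma_{1:t}-\sigma_{1:t-1}\ge0$. Up to an additive constant,

$$
h_t(x)=\langle\delta_t,x-w_t\rangle+\frac{\sigma_{1:t-1}}2\|x-w_t\|^2+\frac{\sigma_t}2\|x\|^2.
$$

On $\mathcal Y$, this expression is at least $-m_t$, where $m_t=\min\{2R\|\delta_t\|,\ \|\delta_t\|^2/(2\sigma_{1:t-1})\}$ and the second entry is read as $+\infty$ if $\sigma_{1:t-1}=0$. Therefore

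$$
\langle\delta_t,w_t-u\rangle\le-\Phi_t(u)+\frac{\sigma_{1:t-1}}2\|u-w_t\|^2+\frac{\sigma_tR^2}2+m_t.
$$

Add the two inequalities at $u=u_t$ and sum over $t$. We have $\Phi_0=0$ and $\Phi_T\ge0$, and $\Phi_t$ is $(\|\delta_t\|+2R\sigma_{1:t})$-Lipschitz on $\mathcal Y$. Hence

$$
\sum_t\langle\hat g_t,w_t-u_t\rangle\le\sum_tm_t+\sigma_{1:T}\Big(\frac{R^2}2+2RP\Big)+\sum_{t<T}\|\delta_t\|\,\|u_{t+1}-u_t\|.
$$

For $\delta_t\neq0$, we have $m_t\le2\sqrt{RP'}\,\|\delta_t\|^2/\hat E_t^{1/2}$. This follows from the second entry of the minimum when $\|\delta_t\|^2\le\hat E_{t-1}$. Otherwise it follows from the first entry and $P'\ge2R$. Since $\|\delta_t\|^2/\hat E_t^{1/2}\le2(\hat E_t^{1/2}-\hat E_{t-1}^{1/2})$, the first term is at most $4\sqrt{RP'\hat E_T}$.

The second term is at most $\sqrt{RP'\hat E_T/2}$. By Cauchy–Schwarz and $\|u_{t+1}-u_t\|\le 2R$, the third is at most $\sqrt{2RP\hat E_T}$. The three constants sum to less than $7$. $\square$

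We call a probe *valid* if it plays and queries within distance $2\gamma$ of $w_t$, and

$$
f_t(u)\ge f_t(w_t)+\langle\mathbb E_t\hat g_t,\ u-w_t\rangle-\mathcal O(\gamma)\qquad\text{for all }u\in\mathcal X. \tag{8}
$$

Here $\mathbb E_t$ averages over the randomness of slot $t$, if there is any.

Let $u_t'$ be the projection of $u_t$ onto $\mathcal Y$. Projection moves each point by at most $2\gamma$ and does not increase the path length. For a valid probe, we thus have

$$
\mathcal R_T\le\sum_t\langle\mathbb E_t\hat g_t,\ w_t-u'_t\rangle+\mathcal O(\gamma). \tag{9}
$$

Since $w_t$ is fixed before the randomness of slot $t$ is drawn, Lemma A.1 gives

$$
\mathbb E[\mathcal R_T]\le7\,\mathbb E\sqrt{RP'\hat E_T}+\mathcal O(\gamma). \tag{10}
$$

In the rest of this section we drop the index $t$.

### A.2 Probing by Averaging

**Lemma A.2.** *Let $Z$ be a finite set of differentiability points of $\tilde f$, all within $2\gamma$ of $w$. Suppose that every point at distance $\gamma$ from $w$ is within $\gamma^2$ of $Z$. Then some distribution $\pi$ on $Z$ satisfies*

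$$
\|\mathbb E_{y\sim\pi}\nabla\tilde f(y)-\tilde g\|\le2L\gamma.
$$

*Proof.* For a unit vector $\theta$, take $y\in Z$ within $\gamma^2$ of $w+\gamma\theta$. By monotonicity of the subdifferential,

$$
0\le\langle\nabla\tilde f(y)-\tilde g,\ y-w\rangle\le\gamma\langle\nabla\tilde f(y)-\tilde g,\ \theta\rangle+2L\gamma^2.
$$

Thus no unit direction separates $\tilde g$ from the convex hull of $\nabla\tilde f(Z)$ by more than $2L\gamma$. $\square$

Such a set $Z$ exists because a finite convex function is differentiable on a dense set. For $y\in Z$, (2) gives $\langle g(y),v\rangle\le f'(y;v)\le\langle\nabla\tilde f(y),v\rangle+\bar\epsilon\|v\|$ for all $v$. Together with the subgradient inequality at $y$, this yields

$$
\|g(y)-\nabla\tilde f(y)\|\le\bar\epsilon,\qquad f(u)\ge f(w)+\langle g(y),u-w\rangle-4L\gamma. \tag{11}
$$

**The random probe.** Play $y\sim\pi$ and return $\hat g=\tilde g+g(y)-\nabla\tilde f(y)$. By (11), $\|\delta\|\le\bar\epsilon$. Also, $\mathbb E\hat g$ is within $2L\gamma$ of $\mathbb Eg(y)$, so averaging (11) proves (8).

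**The $q$-point probe.** For independent $y_1,\dots,y_q\sim\pi$, the average of the vectors $\nabla\tilde f(y_i)$ has total variance at most $L^2/q$. Hence some fixed tuple has an average within $L/\sqrt q+2L\gamma$ of $\tilde g$. Play $y_1$, query the other points of that tuple, and return $\hat g=\frac1q\sum_ig(y_i)$. By (11), this deterministic probe is valid, and $\|\delta\|\le\epsilon+L/\sqrt q+2L\gamma$.

### A.3 Probing on a Ridge

**Lemma A.3.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and minimized at $w$. There are a point $y$ with $\|y-w\|<2\gamma$, orthonormal vectors $\theta_1,\dots,\theta_r$ with $0\le r\le d$, and numbers $\rho_i\in[0,\epsilon)$, such that for $W=\{\theta_1,\dots,\theta_r\}^\perp$:*

*(a) $|\langle a,\theta_i\rangle-\rho_i|<\gamma$ for all $a\in\partial\varphi(y)$ and $i\le r$;*

*(b) $\varphi'(y;v)\ge\epsilon\|v\|$ for all $v\in W$.*

*Proof.* Start with $y=w$ and $r=0$. We maintain (a), the distance bound, and the property that $y$ minimizes $\varphi$ on $y+W$. Suppose that (b) fails.

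Put $Q_h(\theta)=(\varphi(y+h\theta)-\varphi(y))/h$. By Dini's theorem, $Q_h\to\varphi'(y;\cdot)$ uniformly on the unit sphere as $h\downarrow0$. Let $\theta$ minimize $Q_h$ over the unit vectors of $W$, and set

$$
y^+=y+h\theta,\qquad\rho=Q_h(\theta),\qquad W^+=W\cap\theta^\perp.
$$

For small $h$, we have $0\le\rho<\epsilon$.

Every point of $y^++W^+$ lies in $y+W$, at distance at least $h$ from $y$. Within $y+W$, the function $\varphi$ is non-decreasing along rays from $y$. Hence $y^+$ minimizes $\varphi$ on $y^++W^+$.

For $a\in\partial\varphi(y^+)$, the subgradient inequality at the points $y$ and $y+2h\theta$ gives

$$
0\le\langle a,\theta\rangle-\rho\le2\big(Q_{2h}(\theta)-Q_h(\theta)\big),
$$

which is less than $\gamma$ for small $h$. For small $h$, the distance bound also persists, and so do the earlier strict inequalities in (a), by upper semicontinuity of $\partial\varphi$. We may therefore append $(\theta,\rho)$ and move to $y^+$. The process stops within $d$ steps, since (b) holds when $W=\{0\}$. $\square$

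**The ridge probe.** Apply Lemma A.3 to $\varphi=\tilde f-\langle\tilde g,\cdot\rangle$, which is minimized at $w$. Let $\Pi$ be the orthogonal projection onto $W^\perp$. Play $y$ and return $\hat g=\tilde g+\Pi(g(y)-\tilde g)$.

To analyze this probe, put $F=f-\langle\tilde g,\cdot\rangle$ and $b=\sum_i\rho_i\theta_i$. Then $\|b\|\le\epsilon\sqrt d$, and by (a), $\|\Pi a-b\|\le\gamma\sqrt d$ for all $a\in\partial\varphi(y)$. For $z\in W^\perp$ and $v\in W$, it follows that

$$
\varphi'(y;z)\le\langle b,z\rangle+\gamma\sqrt d\,\|z\|,\qquad\varphi'(y;z+v)\ge\langle b,z\rangle-\gamma\sqrt d\,\|z\|+\epsilon\|v\|.
$$

The second inequality uses (b) and a subgradient that attains $\varphi'(y;v)$.

The function $F'(y;\cdot)-\varphi'(y;\cdot)$ is $\epsilon$-Lipschitz, as a limit of $\epsilon$-Lipschitz difference quotients. Therefore

$$
F'(y;z+v)\ge F'(y;z)-2\gamma\sqrt d\,\|z\|\ge\langle\delta,z+v\rangle-2\gamma\sqrt d\,\|z\|,
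$$

where the last step uses $F'(y;z)\ge\langle g(y)-\tilde g,z\rangle=\langle\delta,z+v\rangle$. Taking $z+v=u-y$ gives $f(u)\ge f(y)+\langle\hat g,u-y\rangle-4R\gamma\sqrt d$. Since $\|y-w\|<2\gamma$ and $\|\hat g\|\le3L$, the probe is valid.

Finally, $\delta\in W^\perp$, so $\|\delta\|^2\le F'(y;\delta)\le(\|b\|+\gamma\sqrt d+\epsilon)\|\delta\|$. Hence

$$
\|\delta\|\le2\epsilon\sqrt d+\gamma\sqrt d.
$$

## B. Missing Proofs for Section 3

### B.1 Proof of Theorem 3.2

The lower bound is Theorem 3.1 with $q=1$ and $\nu=\lceil L^2/\epsilon^2\rceil$.

If $x_t$ minimizes $\tilde f_t$ on $\mathcal X$, then $f_t(x_t)-f_t(u_t)\le\epsilon\|x_t-u_t\|\le2\epsilon R$, so $\mathcal R_T\le2\epsilon RT$. Alternatively, run the update of Appendix A.1 on $\mathcal X$ with zero predictions, $x_t=w_t$, and $\hat g_t=g_t(x_t)$. Lemma A.1 then gives $\mathcal R_T\le7LM$. The learner uses whichever of the two rules has the smaller bound. $\square$

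### B.2 Proof of Theorem 3.3

The random probe has $\hat E_T\le\bar E_T$. The upper bounds follow from (10) by taking $\gamma$ small.

For the lower bound, we use the standard argument (Zhang et al., 2018). Take $N$ periods of length $\tau$ as in (6), with $\tilde f_t=0$ and $f_t(x)=\epsilon\xi_t\langle e_1,x\rangle$ for independent uniform signs $\xi_t$. Use zero costs afterwards. Every learner has expected cost zero. By Khintchine's inequality, the best point for each period has expected cost at most $-\epsilon R\sqrt{\tau/2}$. By (6), the expected regret is at least $\epsilon M/4$. This holds for any number of queries. $\square$

**Remark B.1** (Adaptive environments). Suppose that $\tilde f_t$, $f_t$, and the oracle depend on the actions before slot $t$, and that the comparators are chosen at the end. Inequality (9) still holds on every sample path. Following Nemirovski et al. (2009), put $\zeta_t=\mathbb E_t\hat g_t-\hat g_t$, so that $\|\zeta_t\|\le2\bar\epsilon_t$. Let $v_t$ be the iterates of Appendix A.1 with zero predictions and inputs $\zeta_t$. Then

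$$
\langle\mathbb E_t\hat g_t,w_t-u_t'\rangle=\langle\hat g_t,w_t-u'_t\rangle+\langle\zeta_t,v_t-u'_t\rangle+\langle\zeta_t,w_t-v_t\rangle.
$$

The last term has mean zero, and Lemma A.1 bounds the sums of the other two on every sample path. Hence $\mathbb E[\mathcal R_T]\le21\,\mathbb E\sqrt{RP'\bar E_T}+\mathcal O(\gamma)$.

### B.3 Proof of Theorem 3.4

For the upper bound, use the $q$-point probe in (10) and let $\gamma\to0$.

The condition on $T$ is equivalent to $\epsilon RT\ge LM$. Under it, Theorem 3.1 with $\nu=\lceil L^2/\epsilon^2\rceil$ gives $48\,\mathcal V_q\ge LM/\sqrt q$. Appendix B.2 gives $4\,\mathcal V_q\ge\epsilon M$. Adding the two inequalities proves the lower bound. $\square$

### B.4 Proof of Theorem 3.5

Using the ridge probe in (10) and letting $\gamma\to0$ gives $\mathcal V_1(d)\le14\epsilon M\sqrt d$. The other two upper bounds come from Theorem 3.2.

For $d\ge64$, the largest integer $\nu$ with $\nu(64\nu^2)^\nu\le d$ is at least $1$ and is of order $\log d/\log\log d$. Theorem 3.1 with this $\nu$ gives the lower bound. $\square$

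### B.5 Proof of Theorem 3.6

Fix $\eta>0$. We modify each slot in the proof of Lemma 4.3 in two ways.

First, on each edge $e$, replace every form $\ell$ by $\ell+c_\ell$ with $c_\ell\in[0,\eta]$. Choose the constants so that, at every $x\in\mathcal Q$, the values $\ell((\Lambda_jx)_e)+c_\ell$ are pairwise distinct. A generic choice works because $\mathcal Q$ is finite. A query now selects the form with the largest shifted value. Lemma 4.1 allows arbitrary selections, so its conclusion is unaffected.

Second, choose $r\in(0,\eta]$ such that, for every edge and every $x\in\mathcal Q$, the order of the shifted values is constant on the ball of radius $r$ about $x$. This radius is known before the prediction is announced. Convolve the prediction with an even, infinitely differentiable probability density supported in the ball of radius $r$. Later, convolve the cost with the same density.

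Before convolution, the cost and the prediction equal the same affine function on the ball of radius $r$ about each queried point. Convolution therefore leaves all answers unchanged, and the learner's costs remain non-negative. It also preserves convexity and the Lipschitz bounds on $f_t$, $\tilde f_t$, and $f_t-\tilde f_t$.

The two modifications increase the comparator's cost by at most $2L\eta$ per slot. Section 4.1 proves the bound with the constant $1/46$, so for small $\eta$ it still holds with $1/48$. $\square$

## C. Auxiliary Lemmas

**Lemma C.1** (Marcus et al., 2018). *For all integers $D\ge3$ and $K\ge1$, there is a sum $A$ of $D$ permutation matrices of size $K\times K$ such that $\|Az\|\le2\sqrt{D-1}\,\|z\|$ for every $z$ orthogonal to the all-ones vector.*

To obtain (3), take $K=|V|$ and $D=16n^2$, and let $\mathcal E$ contain $A_{ii'}$ copies of $(i,i')$. All row and column sums of $A$ equal $D$, so both endpoints of a random edge are uniform. Writing $z=\mu(z)\mathbf 1+z_0$, we get

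$$
\big|\mathbb E_e[z_iz_{i'}]-\mu(z)^2\big|=\frac{|z_0^\top Az_0|}{DK}\le\frac2{\sqrt D}\,\|z\|_V^2=\frac1{2n}\,\|z\|_V^2.
$$

The expander serves only to reduce the dimension. Taking $\mathcal E=V\times V$ gives (3) with zero error, and proves the same dimension-free bounds without Lemma C.1.
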